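# A Near-Maximal Separation of Oblivious and Adaptive Differential Privacy for Tracking the Direction of a Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bun, Gaboardi, and Wagaman [BGW26] separated oblivious from adaptive differential privacy under continual observation, and asked for a more natural separating problem. We study the following one. Each of $T$ individuals contributes a vector from the unit ball of $\mathbb R^d$. Whenever the running sum has norm at least a threshold $R$, the algorithm must output a direction having positive inner product with it.

On oblivious streams, a $(1,0)$-DP algorithm achieves $R=O(\log^3T)$ in every dimension. On adaptive streams, every $(1,0)$-DP algorithm needs $R=\Omega(T)$ when $d\ge T^2$, although the problem is vacuous for $R>T$. Every adaptive $(1,\delta)$-DP algorithm needs $R=\Omega(\sqrt T)$ when $d\ge T$ and $\delta\le 1/(32T^2\ln(dT))$. Up to logarithmic factors, both gaps equal the cost of rerunning the oblivious algorithm at every step. More generally, for $\varepsilon\le1$, the same range of $\delta$, and any required correlation $\alpha\le 1/2$, we determine the optimal threshold in both settings up to logarithmic factors.

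## 1 Introduction

An algorithm that is differentially private (DP) [DMNS06] under *continual observation* [DNPR10, CSS11] reads one individual's record per time step and answers after each one. Its whole output sequence must hide any single record. In the *oblivious* setting the stream is fixed beforehand. In the *adaptive* setting, formalized by Jain, Raskhodnikova, Sivakumar, and Smith [JRSS23], records may depend on earlier answers. Gradient methods are the standard example of such feedback [TS13]: the algorithm's answer determines where the next gradient is evaluated.

Bun, Gaboardi, and Wagaman [BGW26] proved that the two settings differ. Their problem adapts the correlated vector queries of [BSU17]. It has two kinds of individuals, who arrive in two phases. An answer must have a prescribed correlation with the first-phase data, and its noise must be nearly orthogonal to every second-phase record. These constraints are designed to force fresh noise, and even the true data vector is an incorrect answer. Their first open question asks for a more natural problem. Li, Wang, and Ye [LWY26] have since given one, with an error gap of about $\sqrt T$ under pure DP and $T^{1/3}$ under approximate DP.

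There is a ceiling on all such results. Rerunning an oblivious algorithm with fresh coins at every step makes it adaptive. This multiplies the privacy budget by $T$ under pure DP and by about $\sqrt T$ under approximate DP. So we ask:

> *Is there a natural problem for which nothing does substantially better than starting over at every step?*

We show that there is. It suffices to keep a one-sided version of the correlation requirement of [BGW26], apply it to the running sum, and discard the other constraints.

### 1.1 Our Results

Records $v_1,\dots,v_T$ lie in the Euclidean unit ball of $\mathbb R^d$, and $s_t=v_1+\dots+v_t$. In the *direction problem* with correlation $\alpha$ and threshold $R$, the output at time $t$ is a unit vector $y_t$ such that
$$\|s_t\|\ge R\quad\Longrightarrow\quad\langle y_t,s_t\rangle>\alpha\|s_t\| .$$
If $s_t$ is a negative gradient, the case $\alpha=0$ asks for a descent direction whenever the gradient is large. Without privacy, $y_t=s_t/\|s_t\|$ always works. With privacy, we want $R$ as small as possible, and $R=T+1$ is trivial.

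**Theorem 1.1** (Special case of Theorems 3.2 and 3.4). *Let $0\le\alpha\le\min\{1/2,1/\sqrt d\}$ and let $T$ be sufficiently large. Require all outputs to be correct with probability at least $2/3$.*

1. *For every $d$, some $(1,0)$-DP algorithm achieves $R=O(\log^3T)$ under **oblivious** continual observation.*
2. *If $d\ge T^2$, every $(1,0)$-DP algorithm needs $R=\Omega(T)$ under **adaptive** continual observation.*
3. *If $d\ge T$ and $\delta\le 1/(32T^2\ln(dT))$, every $(1,\delta)$-DP algorithm needs $R=\Omega(\sqrt T)$ under **adaptive** continual observation.*

We also determine the dependence on all the parameters. Throughout, let
$$\kappa=1+\alpha\sqrt d .$$
Tildes hide factors polylogarithmic in $d$, $T$ and, when $\delta>0$, in $1/\delta$.

**Theorem 1.2.** *Let $d\ge1$, $T\ge2$, $\varepsilon\in(0,1]$, $\alpha\in[0,1/2]$ and $0\le\delta\le 1/(32T^2\ln(dT))$. The optimal threshold under $(\varepsilon,\delta)$-DP is $\widetilde\Theta(\min\{T,F\})$, where $F$ is as follows.*

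| | Oblivious | Adaptive |
|---|---|---|
| $\delta=0$ | $\dfrac{\kappa^2}{\varepsilon}$ | $\min\left\{\dfrac d\varepsilon,\ \Big(\dfrac{\kappa\sqrt d\,T}{\varepsilon}\Big)^{1/2}\right\}$ |
| $\delta>0$ | $\dfrac{\kappa}{\varepsilon}$ | $\min\left\{\dfrac{\sqrt d}\varepsilon,\ \Big(\dfrac{\kappa\sqrt d\,T}{\varepsilon^2}\Big)^{1/3},\ \dfrac{\kappa\sqrt T}{\varepsilon}\right\}$ |

For constant $\alpha>0$ the two settings agree up to logarithmic factors. Asking for less correlation helps an oblivious algorithm, until the dependence on $d$ disappears. On long adaptive streams it gains at most logarithmic factors. The table also shows that a gap polynomial in $T$ needs dimension polynomial in $T$.

**The size of the gap.** Different problems measure error differently, but they can be compared by the factor by which adaptivity raises the privacy budget. For a small constant $c$ and $d\ge T^2$, threshold $cT$ is achievable obliviously with pure budget $O(\log^3T/T)$, and is not achievable adaptively with pure budget $1$. Likewise, threshold $c\sqrt T$ is achievable obliviously with pure budget $O(\log^3T/\sqrt T)$, and is not achievable adaptively with budget $(1,\delta)$ for $\delta$ as above. Both ratios meet the ceiling up to logarithmic factors (Proposition 3.10).

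**Gradient descent is a hard adversary.** When $\alpha\ge1/\sqrt d$, our adaptive lower bounds already hold for streams that consist of a fixed prefix followed by the updates $v_{t+1}=-\eta y_t$, for a fixed step size $\eta$. If the prefix sums to $b$, this is descent on the quadratic $\frac12\|x-b\|^2$ along the directions that the algorithm itself supplies.

**Techniques.** The oblivious algorithm tracks the sum inside one random subspace of dimension $O(\kappa^2+\log T)$.

The lower bound of [BGW26] collects answers with nearly uncorrelated noise and takes their majority. That argument is unavailable here. Our answers can be arbitrarily correlated with one another, and for $\alpha=0$ their correlation with the sum can be arbitrarily small.

We instead treat the algorithm as a separation oracle. After a Gaussian private prefix, the adversary subtracts a point of its choice from the running sum. The answer then gives a halfspace containing the prefix sum. The adversary always chooses the *Gaussian* centroid of the remaining region, so each answer removes a constant fraction of the remaining Gaussian measure.

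Records are bounded, so moving the query point takes time. The Gaussian weighting controls this cost, because the centroid moves only as far as the square root of the information gained. In high dimension, the adversary therefore gains $\Omega(1)$ bits per record. Privacy permits only $O(\varepsilon R)$ bits in total under pure DP, and $O(\varepsilon^2R^2)$ under approximate DP.

### 1.2 Related Work

The closest works are [BGW26] and [LWY26]. The theorems of [BGW26] give a budget ratio of $\Omega(\sqrt T)$, so their problem already meets the approximate-DP ceiling. Their lower bound also allows constant $\delta$, which ours does not. Our gradient descent adversary is a signed and scaled version of their idea of feeding each answer back as the next record.

The problem of [LWY26] is to select a coordinate of approximately minimum sum, with both relative and additive error. For constant $\varepsilon$ and constant relative error, their additive error is polylogarithmic on oblivious streams. On adaptive streams in high dimension it is $\widetilde\Theta(\sqrt T)$ under pure DP and $\widetilde\Theta(T^{1/3})$ under approximate DP. Periodic recomputation [JRSS23] prevents larger gaps for that problem. A weakly correlated direction, by contrast, can be invalidated by a single record.

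Cohen, Gribelyuk, Manurangsi, and Stemmer [CGMS26] give private, adaptively accurate estimates of the *norm* of a vector under coordinate updates, with multiplicative and additive error. Hardt and Woodruff [HW13] attack linear sketches adaptively. Our lower bounds apply to all private algorithms, with no limit on memory.

Our algorithms use standard parts. Random projections give dimension-free private learning in [NUZ20], and are combined with continual counters in [ACS26]. The center-of-gravity method is due to Levin and Newman [Lev65, New65]. Our information bound, Lemma 3.5, is the packing argument of [HT10] when $\delta=0$. For $\delta>0$ it is a counterpart of the mutual information bound for concentrated DP [BS16], for a prior of the kind used in fingerprinting arguments [BUV14, KLSU19]. We use it only as a tool, and prove the form we need.

### 1.3 Open Questions

Our adversaries send dense real vectors. *What is the optimal adaptive threshold when every record is a signed standard basis vector?*

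Our approximate-DP lower bounds need $\delta$ somewhat smaller than $1/T^2$. *How does the threshold behave for larger $\delta$?* We also do not know whether gradient descent alone forces the lower bounds at $\alpha=0$.

## 2 Preliminaries

All vector norms are Euclidean, and $\operatorname{clip}(v)=v/\max\{1,\|v\|\}$. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$. If $\gamma(K)>0$, then $c(K)$ denotes the mean of $\gamma$ conditioned on $K$. All sets and maps are assumed measurable.

Write $P\approx_{\varepsilon,\delta}Q$ if $P(S)\le e^\varepsilon Q(S)+\delta$ and $Q(S)\le e^\varepsilon P(S)+\delta$ for every event $S$.

**Definition 2.1** ([DMNS06]). An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\mathcal A(x)\approx_{\varepsilon,\delta}\mathcal A(x')$ whenever $x$ and $x'$ differ in one record. The case $\delta=0$ is called *pure*.

### 2.1 Differential Privacy under Continual Observation

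**Definition 2.2** ([DNPR10, CSS11, JRSS23]). A streaming algorithm is *$(\varepsilon,\delta)$-DP under **oblivious** continual observation* if the map from its input stream to its output stream is $(\varepsilon,\delta)$-DP.

For the adaptive setting, consider a game with a hidden bit. An adversary chooses each record after seeing all earlier outputs. At one step of its choice it submits two records, and the hidden bit determines which one the algorithm receives. The algorithm is *$(\varepsilon,\delta)$-DP under **adaptive** continual observation* if, for every adversary, the views under the two values of the bit satisfy $\approx_{\varepsilon,\delta}$.

**Fact 2.3** (Private sums). *Let $T\ge2$, $\varepsilon\le1$ and $\delta\le1/2$. Each mechanism below adds noise vectors that can be drawn in advance. With probability at least $1-1/(100T)$, all of them have norm at most $\Delta$.*

(a) *The binary tree mechanism releases all prefix sums of $T$ vectors from the unit ball of $\mathbb R^m$, and is $(\varepsilon,\delta)$-DP under adaptive continual observation [DNPR10, CSS11, JRSS23, DMRST22]. It has $\Delta=O(m\log T\log(mT)/\varepsilon)$ if $\delta=0$, and $\Delta=O(\log T\sqrt{m\log(mT)\log(1/\delta)}/\varepsilon)$ if $\delta>0$.*

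(b) *The Laplace and Gaussian mechanisms answer $k\le T$ adaptively chosen $\mathbb R^m$-valued queries of Euclidean sensitivity $2$ with $(\varepsilon,\delta)$-DP [DMNS06, DRV10, BS16]. They have $\Delta=O(mk\log(mT)/\varepsilon)$ if $\delta=0$, and $\Delta=O(\sqrt{mk\log(mT)\log(1/\delta)}/\varepsilon)$ if $\delta>0$.*

### 2.2 Gaussian Measure and Random Projections

**Fact 2.4.**

(a) [DG03] *Let $\Pi$ be a uniformly random $m\times d$ matrix with orthonormal rows. For fixed $x$, with probability at least $1-2e^{-m/4}$,*
$$\tfrac12\sqrt{m/d}\,\|x\|\le\|\Pi x\|\le2\sqrt{m/d}\,\|x\|.$$

(b) [LM00] *If $Z\sim\gamma$, then $\Pr[\|Z\|>2\sqrt d]\le e^{-d/2}$ and $\Pr[\|Z\|<\frac34\sqrt d]\le e^{-d/21}$.*

(c) (Grünbaum's inequality; see [LV07].) *Under a log-concave density, every closed halfspace containing the mean has probability at least $1/e$.*

(d) [Pré73] *For convex $K$, the function $u\mapsto\gamma(K-u)$ is log-concave.*

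(e) (Hypercontractivity [Nel73].) *For $\rho\in(0,1)$, let $Uf(w)=\mathbb E_{Z\sim\gamma}f(\sqrt\rho\,w+\sqrt{1-\rho}\,Z)$. If $p>1$ and $q=1+(p-1)/\rho$, then $\|Uf\|_{L^q(\gamma)}\le\|f\|_{L^p(\gamma)}$.*

We use a standard limiting form of (e). For bounded $g$, take $f=e^{g/p}$. Jensen's inequality gives $Uf\ge e^{Ug/p}$, so $\int e^{(q/p)Ug}d\gamma\le(\int e^gd\gamma)^{q/p}$. Letting $p\to\infty$ yields
$$\int e^{Ug/\rho}\,d\gamma\le\Big(\int e^g\,d\gamma\Big)^{1/\rho}.\tag{1}$$
We also use the Donsker–Varadhan inequality: for bounded $\varphi$,
$$\mathbb E_P\,\varphi\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Q\,e^\varphi.\tag{2}$$

## 3 Separating Oblivious and Adaptive Privacy for the Direction Problem

We define the problem, give the oblivious algorithm (Section 3.1), and prove the adaptive lower bound (Sections 3.2 and 3.3). Section 3.4 shows that both are tight. Throughout this section,
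$$T\ge2,\qquad 0<\varepsilon\le1,\qquad0\le\alpha\le\tfrac12,\qquad 0\le\delta\le\frac1{32T^2\ln(dT)} .$$

**Definition 3.1** (Direction problem). Let $R$ be a positive integer. In the problem $\mathcal D^{\alpha,d,T}_R$, a record $v_t\in\mathbb R^d$ with $\|v_t\|\le1$ arrives at each time $t\in[T]$, and the algorithm then outputs a unit vector $y_t$. Let $s_t=\sum_{i\le t}v_i$. The output $y_t$ is *correct* if $\|s_t\|<R$ or $\langle y_t,s_t\rangle>\alpha\|s_t\|$.

An algorithm is *$\beta$-accurate* if all its outputs are correct with probability at least $1-\beta$. In the oblivious setting this must hold for every fixed stream. In the adaptive setting it must hold against every adversary that chooses $v_t$ after seeing $y_1,\dots,y_{t-1}$. The *optimal threshold* in a setting is the least $R$ for which some algorithm is both $(1/3)$-accurate and $(\varepsilon,\delta)$-DP in that setting.

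### 3.1 Algorithm for Oblivious Continual Observation

The algorithm projects the records onto a random subspace, sums them privately there, and outputs the direction of the noisy sum. Clipping makes it private for every choice of subspace.

**Theorem 3.2** (Threshold for oblivious continual observation). *There is an $(\varepsilon,\delta)$-DP algorithm that is $1/(50T)$-accurate for $\mathcal D^{\alpha,d,T}_R$ under **oblivious** continual observation, with $R=\widetilde O(\kappa^2/\varepsilon)$ if $\delta=0$ and $R=\widetilde O(\kappa/\varepsilon)$ if $\delta>0$. If $\alpha\le1/\sqrt d$ and $\delta=0$, then $R=O(\log^3T/\varepsilon)$.*

Let $m=\min\{d,\lceil25\kappa^2+8\ln(20T)\rceil\}$. For $\Pi$ as in Fact 2.4(a), define
$$\pi(v)=\operatorname{clip}\big(\tfrac12\sqrt{d/m}\,\Pi v\big),\qquad y(z)=\Pi^{\top}z/\|z\| ,$$
with $y(0)$ an arbitrary unit vector.

**Lemma 3.3.** *Fix a stream of length at most $T$. With probability at least $1-1/(100T)$ over $\Pi$, and for every $\Pi$ if $m=d$, the following holds. For every $t$ and every $z$ within distance $\|s_t\|/12$ of $\sum_{i\le t}\pi(v_i)$,*
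$$\langle y(z),s_t\rangle\ge\begin{cases}(2\kappa/\sqrt d)\,\|s_t\|&\text{if }m<d,\\ 0.9\,\|s_t\|&\text{if }m=d.\end{cases}$$

*Proof.* Apply Fact 2.4(a) to all records and all prefix sums. If $m<d$, the total failure probability is at most $4Te^{-m/4}\le1/(100T)$. If $m=d$, then $\Pi$ is an isometry and there is no failure.

Suppose there is no failure and $s_t\ne0$. No record is clipped, so $u=\sum_{i\le t}\pi(v_i)$ equals $\frac12\sqrt{d/m}\,\Pi s_t$. Its norm is at least $\|s_t\|/4$. Thus $\|z-u\|\le\|u\|/3$, and the angle between $z$ and $u$ has cosine at least $\sqrt{8/9}>0.9$. Therefore
$$\langle y(z),s_t\rangle=\langle z,\Pi s_t\rangle/\|z\|\ge0.9\,\|\Pi s_t\|.$$
This proves the case $m=d$. If $m<d$, then $m\ge25\kappa^2$, so $\|\Pi s_t\|\ge(2.5\kappa/\sqrt d)\|s_t\|$. ∎

*Proof of Theorem 3.2.* Draw $\Pi$ once. Feed $\pi(v_1),\pi(v_2),\dots$ to the mechanism of Fact 2.3(a), and output $y(z_t)$ when it returns $z_t$.

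For every $\Pi$, the map $\pi$ acts on each record separately and takes values in the unit ball. Privacy follows from Fact 2.3(a), and holds even against adaptive adversaries.

For accuracy, set $R=\lceil12\Delta\rceil$. Both $2\kappa/\sqrt d$ and $0.9$ exceed $\alpha$. By Lemma 3.3 and Fact 2.3(a), all outputs on a fixed stream are correct with probability at least $1-1/(50T)$. The bounds on $R$ follow from $m=O(\kappa^2+\log T)$. ∎

### 3.2 Threshold Lower Bound for Adaptive Continual Observation

A *gradient descent adversary* sends a fixed prefix and afterwards sends $v_{t+1}=-\eta y_t$, for a fixed $\eta\in[0,1]$.

**Theorem 3.4** (Threshold required for adaptive continual observation). *Let $d\ge100\ln T$. Suppose $\mathcal M$ is $(\varepsilon,\delta)$-DP and $(1/3)$-accurate for $\mathcal D^{\alpha,d,T}_R$ under **adaptive** continual observation. Then*
$$R=\Omega\Big(\min\Big\{T,\ \frac{\sqrt d}\varepsilon,\ \Big(\frac{\kappa\sqrt d\,T}{\varepsilon^2}\Big)^{1/3},\ \frac{\kappa\sqrt T}\varepsilon\Big\}\Big).$$
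*If $\delta=0$, then*
$$R=\Omega\Big(\min\Big\{T,\ \frac d\varepsilon,\ \Big(\frac{\kappa\sqrt d\,T}\varepsilon\Big)^{1/2}\Big\}\Big).$$
*The implied constants are absolute. If $\alpha\ge1/\sqrt d$, both bounds hold even when accuracy is required only against gradient descent adversaries.*

The private data will have the following distribution. Draw $\theta,\xi_1,\dots,\xi_n$ independently from $\gamma$, and set
$$X_i=\theta+\xi_i,\qquad W=\frac{X_1+\dots+X_n}{\sqrt{n(n+1)}} .\tag{3}$$
Then $W\sim\gamma$. Our attack uses $\mathcal M$ to confine $W$ to a set of small Gaussian measure. The first lemma, proved in Section 3.3, limits how small that set can be.

**Lemma 3.5** (Localization). *Let $n\ge3$ and $\delta\le1/(32n^2\ln(dn))$. Let $\mathcal A$ be $(\varepsilon,\delta)$-DP on $(\mathbb R^d)^n$. Suppose each possible output $y$ determines a set $K_y$ with $\gamma(K_y)\le e^{-\Lambda}$, where $\Lambda>0$. If $\Pr[W\in K_{\mathcal A(X)}]\ge1/2$ under (3), then $\Lambda\le16\varepsilon^2n^2+5$. If moreover $\delta=0$, then $\Lambda\le\varepsilon n+\ln2$.*

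The second lemma is a standard consequence of log-concavity. It will bound the length of the attack.

**Lemma 3.6** (Movement of the centroid). *Let $K$ be convex, and let $A\subseteq K$ satisfy $\gamma(A)=e^{-\ell}\gamma(K)>0$. Then $\|c(A)-c(K)\|\le\sqrt{2\ell}$.*

*Proof.* Let $\mu$ be $\gamma$ conditioned on $K$. Completing the square gives
$$\psi(u):=\ln\mathbb E_{w\sim\mu}e^{\langle u,w\rangle}-\tfrac12\|u\|^2=\ln\gamma(K-u)-\ln\gamma(K).$$
By Fact 2.4(d), $\psi$ is concave. Since $\psi(0)=0$ and $\nabla\psi(0)=c(K)$, we have $\psi(u)\le\langle u,c(K)\rangle$. Restricting the expectation to $A$ and applying Jensen's inequality gives $\psi(u)\ge-\ell+\langle u,c(A)\rangle-\frac12\|u\|^2$. Combine the two bounds at $u=c(A)-c(K)$. ∎

The third lemma rules out very small thresholds.

**Lemma 3.7.** *In either setting and every dimension, if an $(\varepsilon,\delta)$-DP algorithm is $(1/3)$-accurate with threshold $R\le T$, then $\varepsilon R\ge1/6$.*

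*Proof.* Fix a unit vector $u$. Consider the stream of $R$ copies of $u$ and the stream of $R$ copies of $-u$, each followed by zeros. (Both are gradient descent adversaries with $\eta=0$.) The event $\langle y_R,u\rangle>0$ has probability at least $2/3$ on the first and at most $1/3$ on the second. Changing one record changes any probability by at most $1-e^{-\varepsilon}+\delta\le\varepsilon+\delta$. So $R(\varepsilon+\delta)\ge1/3$, while $R\delta\le T\delta\le1/6$. ∎

*Proof of Theorem 3.4.* We may assume $R\le T$. Put $n=6R$, so that $\varepsilon n\ge1$ by Lemma 3.7. Set $\Lambda=25\varepsilon^2n^2$ to prove the first bound, and $\Lambda=2\varepsilon n$ to prove the second. In each case $\Lambda\ge1$, and $\Lambda$ exceeds the corresponding limit in Lemma 3.5.

Suppose for contradiction that
$$\Lambda\le\frac d{32}\qquad\text{and}\qquad T\ge6R+\frac{64\Lambda}{\kappa^2}+\frac{48R\Lambda}{\kappa\sqrt d}.\tag{4}$$
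Then $n\le T$, so $\delta$ satisfies the hypothesis of Lemma 3.5. We construct an algorithm $\mathcal A$ and sets $K_y$ that violate the lemma.

**The private prefix.** On input $X$, the algorithm $\mathcal A$ sends $v_i=\operatorname{clip}(X_i/(3\sqrt d))$ to $\mathcal M$ for $i\le n$. It chooses all later records from the outputs of $\mathcal M$ alone, by one of the two rules below. It returns the output sequence $Y=(y_1,\dots,y_T)$.

If two inputs differ at index $i$, the two executions are the two sides of the game in Definition 2.2, with the pair submitted at step $i$. Hence $\mathcal A$ is $(\varepsilon,\delta)$-DP.

Draw $X$ from (3). Let $G$ be the event that $\|X_i\|\le3\sqrt d$ for all $i$, that $\|W\|\ge\frac34\sqrt d$, and that all outputs of $\mathcal M$ are correct. Since $X_i/\sqrt2\sim\gamma$ and $d\ge100\ln T$, Fact 2.4(b) gives
$$\Pr[G]\ge\tfrac23-Te^{-d/2}-e^{-d/21}\ge\tfrac12 .$$

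Let $\sigma=\sqrt{n(n+1)}/(3\sqrt d)$ and $a=\alpha\sqrt d/2$. Note that $2R/\sqrt d\le\sigma\le3R/\sqrt d$. On $G$ we have $s_n=\sigma W$. If the records after the prefix sum to $-\sigma c$ at some time $t\ge n$, then $s_t=\sigma(W-c)$. Correctness of $y_t$ therefore gives, on $G$,
$$\|W-c\|\ge\tfrac12\sqrt d\quad\Longrightarrow\quad\langle y_t,W-c\rangle>a.\tag{5}$$

**The centroid rule.** Start with $K_0=\mathbb R^d$ and $c_0=0$. In round $j=1,2,\dots$, let $y^{(j)}$ be the most recent output of $\mathcal M$, and proceed as follows.

1. Set $K_j=\{w\in K_{j-1}:\langle y^{(j)},w-c_{j-1}\rangle>a\}$.
2. If $\gamma(K_j)\le e^{-\Lambda}$, set $K_Y=K_j$, fill the rest of the stream with zeros, and stop.
3. Otherwise set $c_j=c(K_j)$, and send $\lceil\sigma\|c_j-c_{j-1}\|\rceil$ equal records that sum to $-\sigma(c_j-c_{j-1})$.

The records in step 3 lie in the unit ball. There is at least one, because $\langle y^{(j)},c_j-c_{j-1}\rangle>a\ge0$.

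*Each round makes progress.* Let $\ell_j=\ln(\gamma(K_{j-1})/\gamma(K_j))$, which may be infinite. Round $j$ discards a closed halfspace containing $c_{j-1}$. Fact 2.4(c) gives $\ell_j\ge\ln\frac e{e-1}>0.45$. If $\ell_j$ is finite, Lemma 3.6 also gives
$$a<\|c(K_j)-c_{j-1}\|\le\sqrt{2\ell_j},$$
so $\ell_j\ge\alpha^2d/8$. Using the first bound when $\alpha\sqrt d\le2$ and the second otherwise, we obtain
$$\ell_j\ge\max\{0.45,\ \alpha^2d/8\}\ge\kappa^2/20.\tag{6}$$

*The attack fits in the stream.* By (6), the rule stops in some round $k$, whatever $\mathcal M$ outputs. We have $\sum_{j<k}\ell_j<\Lambda$, and hence $k-1\le20\Lambda/\kappa^2$. By Lemma 3.6 and Cauchy–Schwarz, the number of records sent in step 3 over all rounds is at most
$$\sum_{j<k}\big(1+\sigma\sqrt{2\ell_j}\big)\le(k-1)+\sigma\sqrt{2(k-1)\Lambda}\le\frac{20\Lambda}{\kappa^2}+\frac{19R\Lambda}{\kappa\sqrt d}.$$
By (4), this is at most $T-n$. So $K_Y$ is always defined, and $\gamma(K_Y)\le e^{-\Lambda}$.

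*The final set contains $W$.* For $j<k$, Lemma 3.6 applied to $K_j\subseteq\mathbb R^d$ gives $\|c_j\|\le\sqrt{2\Lambda}\le\frac14\sqrt d$. On $G$ we thus have $\|W-c_j\|\ge\frac12\sqrt d$ for all $j<k$. By (5), no round discards $W$. Hence $\Pr[W\in K_Y]\ge1/2$, contradicting Lemma 3.5.

**The gradient descent rule.** Suppose $\alpha\ge1/\sqrt d$, so that $a\ge\kappa/4$. We derive the same contradiction using only gradient descent adversaries.

Let $\lambda=\min\{a,1/\sigma\}$ and $\eta=\sigma\lambda\le1$. After the prefix, send $v_{t+1}=-\eta y_t$. Define $x_n=0$ and $x_{t+1}=x_t+\lambda y_t$ for $n\le t\le T$. At time $t$, the records after the prefix sum to $-\sigma x_t$. We have
$$\frac1{\lambda a}=\max\Big\{\frac1{a^2},\frac\sigma a\Big\}\le\frac{16}{\kappa^2}+\frac{12R}{\kappa\sqrt d},$$
so (4) implies $(T-n)\lambda a\ge4\Lambda$.

Let $H(x,r)=\{w:\|w-x\|^2\le\|w\|^2-2r\}$. On this set, the density of $\gamma$ is at most $e^{-r}$ times the density of $N(x,I)$. Hence $\gamma(H(x,r))\le e^{-r}$. Define
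$$K_Y=H(x_{T+1},2\Lambda)\ \cup\ \bigcup_{t=n}^TH(x_t,5d/32).$$
Since $1\le\Lambda\le d/32$ and $d\ge100\ln T$,
$$\gamma(K_Y)\le e^{-2\Lambda}+Te^{-5d/32}\le2e^{-\Lambda-1}\le e^{-\Lambda}.$$

Assume $G$ holds. If $\|W-x_t\|<\frac12\sqrt d$ for some $n\le t\le T$, then $\|W\|^2\ge9d/16$ gives $W\in H(x_t,5d/32)$. Otherwise (5) applies at every such $t$, and
$$\|W-x_{t+1}\|^2\le\|W-x_t\|^2-2\lambda a+\lambda^2\le\|W-x_t\|^2-\lambda a.$$
Summing over $t$ gives $W\in H(x_{T+1},2\Lambda)$. In both cases $W\in K_Y$, again contradicting Lemma 3.5.

**Solving for $R$.** We have shown that (4) fails. So at least one of the following holds:
$$\Lambda>\frac d{32},\qquad6R>\frac T3,\qquad\frac{64\Lambda}{\kappa^2}>\frac T3,\qquad\frac{48R\Lambda}{\kappa\sqrt d}>\frac T3 .$$
With $\Lambda=900\varepsilon^2R^2$, these give lower bounds on $R$ of order $\sqrt d/\varepsilon$, $T$, $\kappa\sqrt T/\varepsilon$ and $(\kappa\sqrt d\,T/\varepsilon^2)^{1/3}$, respectively. With $\Lambda=12\varepsilon R$, they give lower bounds of order $d/\varepsilon$, $T$, $\kappa^2T/\varepsilon\ge T$ and $(\kappa\sqrt d\,T/\varepsilon)^{1/2}$. ∎

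### 3.3 Proof of the Localization Lemma

Let $Y=\mathcal A(X)$. If $\delta=0$, group privacy compares $X$ with the all-zero dataset and gives
$$\tfrac12\le\Pr[W\in K_Y]\le e^{\varepsilon n}\Pr[W\in K_{\mathcal A(0)}]\le e^{\varepsilon n-\Lambda}.$$
This proves the second claim.

For the first claim we combine two observations. Given $\theta$, the records are independent, so $Y$ reveals only about $\varepsilon^2n$ more information about $W$ than about $\theta$. This step is in the spirit of the max-information bound of [RRST16]. On the other hand, $\theta$ is a noisy copy of $W$, so $Y$ reveals at most an $n/(n+1)$ fraction as much about $\theta$ as about $W$. We work with bounded test functions in order to control the effect of $\delta$.

**Step 0: a change of measure.** We claim that if $P\approx_{\varepsilon,\delta}Q$ and $\varphi$ takes values in $[-B,B]$, then
$$\mathbb E_P\,\varphi\le\ln\mathbb E_Q\,e^\varphi+2\varepsilon^2+2\delta B.\tag{7}$$

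Let $p,q$ be densities of $P,Q$. Truncate $p$ pointwise to the interval $[e^{-\varepsilon}q,e^\varepsilon q]$. This removes mass $\delta_1\le\delta$ and adds mass $\delta_2\le\delta$. Then add or remove mass $|\delta_1-\delta_2|$ to obtain a probability density $p'$ in the same interval. This is possible because the endpoints have total masses $e^{-\varepsilon}\le1\le e^\varepsilon$.

The resulting distribution $P'$ is within total variation distance $\delta$ of $P$, so $\mathbb E_P\varphi\le\mathbb E_{P'}\varphi+2\delta B$. Moreover,
$$\mathrm{KL}(P'\|Q)\le\int(p'-q)\ln\frac{p'}q\le\varepsilon\int|p'-q|\le2\varepsilon(1-e^{-\varepsilon})\le2\varepsilon^2 .$$
Now (7) follows from (2).

Call a function $h(y,w)$ a *$B$-test* if its values lie in an interval of length $B$ and $\int e^{h(y,w)}d\gamma(w)\le1$ for every $y$.

**Step 1: from $W$ to $\theta$.** Let $h$ be a $B$-test. For each fixed $y$ and $0\le i\le n$, define
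$$\varphi_i(y)=\ln\mathbb E\big[e^{h(y,W)}\mid\theta,X_1,\dots,X_i\big].$$
Then $\varphi_n(y)=h(y,W)$. Write $\varphi_0(y)=g(y,\theta)$. Since $\theta$ and $W$ both have law $\gamma$, the function $g$ is also a $B$-test. Each difference $\varphi_i-\varphi_{i-1}$ takes values in $[-B,B]$.

Let $Y^{(i)}$ be the output of $\mathcal A$ when $X_i$ is replaced by a fresh sample from $N(\theta,I)$. Privacy gives $(\theta,X,Y)\approx_{\varepsilon,\delta}(\theta,X,Y^{(i)})$. Conditioned on $\theta,X_1,\dots,X_{i-1}$, the output $Y^{(i)}$ is independent of $X_i$. Therefore
$$\mathbb E\exp\big(\varphi_i(Y^{(i)})-\varphi_{i-1}(Y^{(i)})\big)=1.$$
By (7), $\mathbb E[\varphi_i(Y)-\varphi_{i-1}(Y)]\le2\varepsilon^2+2\delta B$. Summing over $i$ gives
$$\mathbb E\,h(Y,W)\le\mathbb E\,g(Y,\theta)+2n(\varepsilon^2+\delta B).\tag{8}$$

**Step 2: from $\theta$ back to $W$.** Let $\rho=n/(n+1)$. The law of $\theta$ given $(X,Y)$ is $N(\sqrt\rho\,W,(1-\rho)I)$. Define $h'(y,\cdot)=\rho^{-1}Ug(y,\cdot)$, with $U$ as in Fact 2.4(e). By (1), $h'$ is a $(B/\rho)$-test, and
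$$\mathbb E\,g(Y,\theta)=\rho\,\mathbb E\,h'(Y,W).\tag{9}$$
Applying (2) conditionally on $(X,Y)$ also gives the crude bound
$$\mathbb E\,g(Y,\theta)\le\mathbb E\,\mathrm{KL}\big(N(\sqrt\rho\,W,(1-\rho)I)\,\big\|\,\gamma\big)=\tfrac d2\ln(n+1)\le\tfrac{dn}2.\tag{10}$$

**Step 3: iteration.** Start from $h(y,w)=\Lambda\cdot\mathbf 1[w\in K_y]-\ln2$. This is a $\Lambda$-test because $\gamma(K_y)\le e^{-\Lambda}$. Let $J=1+\lceil2n\ln(dn)\rceil$. Then $J\le4n\ln(dn)$ and $\rho^{J-1}\le1/(dn)$.

Apply (8) a total of $J$ times, with (9) between consecutive applications and (10) after the last. After $j$ uses of (9) we have a $(\Lambda\rho^{-j})$-test. Hence
$$\mathbb E\,h(Y,W)\le\sum_{j=0}^{J-1}\rho^j\cdot2n\big(\varepsilon^2+\delta\Lambda\rho^{-j}\big)+\rho^{J-1}\frac{dn}2\le2n(n+1)\varepsilon^2+2nJ\delta\Lambda+\frac12 .$$
The left side is at least $\Lambda/2-\ln2$, and the hypothesis on $\delta$ gives $2nJ\delta\le1/4$. Thus $\Lambda/4\le4\varepsilon^2n^2+\frac12+\ln2$, and so $\Lambda\le16\varepsilon^2n^2+5$. ∎

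### 3.4 Matching Bounds

The first round of the centroid attack uses no adaptivity. It already shows that the oblivious algorithm is nearly optimal.

**Theorem 3.8.** *If $d\ge100\ln T$, the optimal threshold under **oblivious** continual observation is $\Omega(\min\{T,\kappa/\varepsilon\})$. If also $\delta=0$, it is $\Omega(\min\{T,\kappa^2/\varepsilon\})$.*

*Proof.* We may assume $n=6R\le T$. Send the private prefix from the proof of Theorem 3.4, followed by zeros. For each $X$ this is a fixed stream. So the map $X\mapsto Y$ is $(\varepsilon,\delta)$-DP, and $\Pr[G]\ge1/2$ as before.

Let $K_Y=\{w:\langle y_n,w\rangle>a\}$. By (5) with $c=0$, this set contains $W$ on $G$. By the calculation in (6), $\gamma(K_Y)\le e^{-\kappa^2/20}$. Lemma 3.7 gives $\varepsilon n\ge1$, so Lemma 3.5 yields $\kappa^2/20\le21\varepsilon^2n^2$. If $\delta=0$, it yields $\kappa^2/20\le2\varepsilon n$. ∎

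The adaptive lower bound is matched by the better of two strategies. One tracks the whole sum. The other recomputes periodically, as in [JRSS23], with a fresh subspace each time.

**Theorem 3.9.** *The optimal threshold under **adaptive** continual observation is $\widetilde O(\min\{T,F\})$, where $F$ is the adaptive entry in Theorem 1.2.*

*Proof.* The threshold $T+1$ is trivial.

Next, run the algorithm of Theorem 3.2 with $m$ replaced by $d$ and $\Pi=I$. The conclusion of Lemma 3.3 then holds for all streams at once, and the noise is drawn in advance. So the algorithm is accurate against adaptive adversaries. Its threshold is $\widetilde O(d/\varepsilon)$ if $\delta=0$ and $\widetilde O(\sqrt d/\varepsilon)$ if $\delta>0$.

We now show that the following thresholds are also achievable:
$$\begin{aligned}\delta=0:&\quad\widetilde O\Big(\frac{\kappa^2}\varepsilon+\Big(\frac{\kappa\sqrt d\,T}\varepsilon\Big)^{1/2}\Big),\\ \delta>0:&\quad\widetilde O\Big(\min\Big\{\frac{\kappa\sqrt T}\varepsilon,\ \frac\kappa\varepsilon+\Big(\frac{\kappa\sqrt d\,T}{\varepsilon^2}\Big)^{1/3}\Big\}\Big).\end{aligned}\tag{11}$$
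Let $m$ be as in Section 3.1. If $m=d$, then $d=\widetilde O(\kappa^2)$ and the previous algorithm achieves (11). So assume $m<d$, which implies $\kappa<\sqrt d/5$.

Divide time into epochs of length $\tau=\lceil\kappa R/(4\sqrt d)\rceil$. The number of epochs satisfies
$$k\le\min\{T,\ 1+4\sqrt d\,T/(\kappa R)\}.\tag{12}$$
At the first step $t_0$ of an epoch, after receiving $v_{t_0}$, draw a fresh $\Pi$. Compute a noisy value $z$ of $\sum_{i\le t_0}\pi(v_i)$ using Fact 2.3(b), and output $y(z)$ throughout the epoch.

In the privacy game, fix the view so far and the new $\Pi$. The sums on the two sides then differ by at most $2$ in norm. So Fact 2.3(b) gives $(\varepsilon,\delta)$-DP under adaptive continual observation.

Each $\Pi$ is independent of the records to which it is applied. With probability at least $0.98$, the conclusion of Lemma 3.3 therefore holds in every epoch and all noise vectors have norm at most $\Delta$. Suppose this happens and $R\ge16\Delta$. Consider a time $t$ with $\|s_t\|\ge R$, in the epoch starting at $t_0$. Then
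$$\|s_t-s_{t_0}\|\le\tau-1\le\frac{\kappa}{4\sqrt d}\|s_t\|,$$
so $\|s_{t_0}\|\ge\frac34\|s_t\|\ge12\Delta$. By Lemma 3.3,
$$\langle y_t,s_t\rangle\ge\frac{2\kappa}{\sqrt d}\cdot\frac34\|s_t\|-\frac\kappa{4\sqrt d}\|s_t\|>\alpha\|s_t\|.$$

It thus suffices that $R\ge16\Delta$. Here $\Delta=\widetilde O(\kappa^2k/\varepsilon)$ if $\delta=0$, and $\Delta=\widetilde O(\kappa\sqrt k/\varepsilon)$ if $\delta>0$. Substituting (12) and solving for $R$ gives (11).

Finally, since $\kappa\le2\sqrt d$,
$$\min\{T,\kappa^2/\varepsilon\}\le(2\kappa\sqrt d\,T/\varepsilon)^{1/2},\qquad\min\{T,\kappa/\varepsilon\}\le(2\kappa\sqrt d\,T/\varepsilon^2)^{1/3}.$$
The additive terms $\kappa^2/\varepsilon$ and $\kappa/\varepsilon$ in (11) are therefore absorbed once we take the minimum with the trivial threshold. ∎

*Proof of Theorem 1.2.* The upper bounds are Theorems 3.2 and 3.9, together with the trivial threshold. For $d\ge100\ln T$, the lower bounds are Theorems 3.4 and 3.8. For smaller $d$, every entry of the table is $\widetilde O(1/\varepsilon)$, and Lemma 3.7 suffices. ∎

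We close with the folklore ceiling mentioned in the introduction.

**Proposition 3.10.** *Consider any problem in which the correct outputs at time $t$ are determined by the first $t$ records. Suppose it has an $(\varepsilon_0,0)$-DP, $1/(3T)$-accurate algorithm under oblivious continual observation. Then it has a $(T\varepsilon_0,0)$-DP, $(1/3)$-accurate algorithm under adaptive continual observation. If $\varepsilon_0\le1/\sqrt T$, this algorithm is also $(O(\varepsilon_0\sqrt{T\log(1/\delta')}),\delta')$-DP for every $\delta'\in(0,1/2]$.*

*Proof.* At each step, run a fresh copy of the oblivious algorithm on the current prefix and output its last answer. Given the history, the prefix is fixed. So this answer is $(\varepsilon_0,0)$-DP and is incorrect with probability at most $1/(3T)$. Apply a union bound, and basic or advanced composition [DRV10]. ∎

The algorithm of Theorem 3.2 with $\delta=0$ meets the hypothesis of Proposition 3.10. By Theorem 3.4, neither the factor $T$ nor the factor $\sqrt T$ can be reduced by more than $O(\log^3T)$, even for the direction problem alone. For the second factor, this holds for $\delta'$ in the range fixed at the start of this section.

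## References

[ACS26] A. Aamand, J. Y. Chen, S. Silwal. Skirting additive error barriers for private turnstile streams. 2026.

[BGW26] M. Bun, M. Gaboardi, C. Wagaman. Separating oblivious and adaptive differential privacy under continual observation. arXiv:2603.11029, 2026.

[BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[BSU17] M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA 2017.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[CGMS26] E. Cohen, E. Gribelyuk, P. Manurangsi, U. Stemmer. Private and robust algorithms on turnstile streams. arXiv:2612.36327, 2026.

[CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[DG03] S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures & Algorithms, 2003.

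[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[DMRST22] S. Denisov, H. B. McMahan, K. Rush, A. Smith, A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS 2022.

[DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[DRV10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.

[HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[HW13] M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? STOC 2013.

[JRSS23] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.

[KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.

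[Lev65] A. Yu. Levin. On an algorithm for the minimization of convex functions. Soviet Mathematics Doklady, 1965.

[LM00] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, 2000.

[LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[LWY26] B. Li, W. Wang, P. Ye. Differentially private continual release with relative error. ICML 2026; arXiv:2608.20230.

[Nel73] E. Nelson. The free Markoff field. Journal of Functional Analysis, 1973.

[New65] D. J. Newman. Location of the maximum on unimodal surfaces. Journal of the ACM, 1965.

[NUZ20] H. L. Nguyen, J. Ullman, L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. ALT 2020.

[Pré73] A. Prékopa. On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum, 1973.

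[RRST16] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS 2016.

[TS13] A. Thakurta, A. Smith. (Nearly) optimal algorithms for private online learning in full-information and bandit settings. NeurIPS 2013.
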